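# ONE NEEDLET IN THREE: BASES INSIDE JACOBI NEEDLET FRAMES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jacobi needlets form a redundant frame. Willer (2009) showed that the needlets of one level become stable when enough of them are discarded. We ask whether one can discard, at all levels together, exactly enough to leave a basis. Let $\alpha,\beta>-1/2$, and let the window $a$ be positive on $[2/3,4/3]$. We prove that a Riesz basis can be obtained by keeping every $q$-th needlet, with boundedly many breaks in the pattern per level, if and only if $q=3$ and $a(16/9)<a(8/9)$. If moreover $a$ vanishes on $[16/9,2]$, then each weighted space $L^p$, $1<p<\infty$, and each needlet Besov space $B^s_{p,r}$, $1\le p,r<\infty$, has an unconditional basis of this kind, which may depend on the space. For windows positive on $(1/2,2)$, we also show that the optimal separation in Willer's inequality is 3, for every $1\le p<\infty$.

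*Key words and phrases:* Jacobi polynomials, needlets, Riesz bases, unconditional bases.

## 1. Motivation

When the singular functions of an inverse problem are Jacobi polynomials, the needlets $\psi_{jk}$ of Petrushev and Xu (2005) take the place of wavelets. Unlike wavelets, they are linearly dependent. To prove minimax lower bounds in spite of this, Willer (2009, Theorem 6) established the inequality

$$\Big\|\sum_{k\in I}c_k\psi_{jk}\Big\|_p^p\ \ge\ c\sum_{k\in I}|c_k|^p\|\psi_{jk}\|_p^p \tag{1}$$

for even integers $p$, when the elements of $I$ are at least $n_p$ apart. The integer $n_p$ is not specified, and only one level is involved.

Discarding needlets thus produces stability, but discarding too many destroys completeness. Our question is whether both properties can hold together: *does the needlet frame contain a basis?*

### 1.1 Interest of the question

A frame need not contain a Riesz basis (Seip (1995)). General selection results give subframes, or Riesz sequences, with density close to the critical one; see Balan, Casazza, and Landau (2011) and Bownik and van Velthoven (2026). In our case there is little freedom, since the nodes are imposed by Gaussian quadrature and neighbouring levels overlap in frequency.

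We show that the answer is nevertheless positive for customary windows, and that the basis is explicit apart from boundedly many needlets per level. The needlets used for estimation by Kerkyacharian, Petrushev, Picard, and Willer (2007) then also give nonredundant expansions.

### 1.2 Main tools

Away from the endpoints, needlets resemble band-limited wavelets on the line. We thin this model and study it by the pairing of aliased frequencies that underlies Meyer's wavelets (Meyer (1992)). The conclusion transfers to all but boundedly many needlets per level. Those that remain can be enumerated along a line, and we choose among them by a determinantal sampling argument.

Section 2 states the results and Section 3 collects the tools. Section 4 proves the theorems, and Section 5 proves two lemmas from Section 3.

## 2. Main results

### 2.1 Setting and assumptions

Let $d\mu=(1-x)^\alpha(1+x)^\beta dx$ on $[-1,1]$, with $\alpha,\beta>-1/2$. Let $(P_n)$ be its orthonormal polynomials, and put $\rho=(\alpha+\beta+1)/2$. A *window* is a $C^\infty$ function $a\ge0$, supported in $[1/2,2]$, with $a(t)^2+a(2t)^2=1$ on $[1/2,1]$.

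Let $\Lambda=\{(j,k):j\ge0,\ 1\le k\le2^j\}$. The zeros of $P_{2^j}$ are $\eta_{jk}=\cos\theta_{jk}$, with $\theta_{jk}$ increasing in $k$, and their Christoffel numbers are $b_{jk}$. The needlets are $\psi_{0,1}=P_0$ and

$$\psi_{jk}=\sqrt{b_{jk}}\sum_n a(n/2^{j-1})P_n(\eta_{jk})P_n,\qquad j\ge1 .$$

We write $\lambda=(j,k)$ and $\lambda'=(j',k')$. With $J_\lambda=\{\cos\theta:|\theta-\theta_\lambda|\le2^{-j}\}$, define

$$\|c\|_{b^s_{p,r}}=\Big\|\Big(2^{js}\big(\textstyle\sum_k|c_{jk}|^pb_{jk}^{1-p/2}\big)^{1/p}\Big)_j\Big\|_{\ell^r},\qquad 
\|c\|_{f_p}=\Big\|\big(\textstyle\sum_\lambda|c_\lambda|^2b_\lambda^{-1}1_{J_\lambda}\big)^{1/2}\Big\|_{L^p(\mu)} .$$

The Besov space $B^s_{p,r}$ is the completion of the polynomials for the norm $\|(\langle f,\psi_\lambda\rangle)\|_{b^s_{p,r}}$. Nonzero needlets satisfy $\|\psi_\lambda\|_p^p\asymp b_\lambda^{1-p/2}$, so this norm is equivalent to the one in Willer (2009).

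We say that $S\subset\Lambda$ has *step $q$* if there is a constant $C$ with the following property. For every $j$, the set $\{1,\dots,2^j\}$ splits into at most $C$ intervals, on each of which $\{k:(j,k)\in S\}$ coincides with a residue class modulo $q$. For $q\ge2$, this property survives the change of boundedly many indices per level.

### 2.2 Bases of needlets

**Theorem 1.** *Assume $a>0$ on $[2/3,4/3]$, and let $q\ge1$ be an integer. There is a set $S$ of step $q$ such that $(\psi_\lambda)_{\lambda\in S}$ is a Riesz basis of $L^2(\mu)$ if and only if*
$$q=3\qquad\text{and}\qquad a(16/9)<a(8/9).$$

**Theorem 2.** *Assume $a>0$ on $[2/3,4/3]$ and $a=0$ on $[16/9,2]$. Let $(\mathcal X,X)$ be $(L^p(\mu),f_p)$ with $1<p<\infty$, or $(B^s_{p,r},b^s_{p,r})$ with $s\in\mathbb R$ and $1\le p,r<\infty$. There is a set $S=S(\mathcal X)$ of step 3 such that $(\psi_\lambda)_{\lambda\in S}$ is an unconditional basis of $\mathcal X$, and*
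$$\Big\|\sum_{\lambda\in S}c_\lambda\psi_\lambda\Big\|_{\mathcal X}\asymp\|c\|_X .$$

Each of the bases we construct differs in boundedly many indices per level from one explicit set $S^\flat$, which depends only on $\alpha,\beta$. At every level, $S^\flat$ consists of at most $\lceil4\rho\rceil$ progressions of difference 3.

The same integer governs inequality (1).

**Theorem 3.** *Assume $a>0$ on $(1/2,2)$, and let $1\le p<\infty$. There is $c>0$ such that (1) holds for all $j$, all coefficients, and all $I\subset\{1,\dots,2^j\}$ whose elements are at least 3 apart. This is false with 2 in place of 3.*

Windows are customarily written as $a(t)^2=\chi(t/2)-\chi(t)$, where $\chi$ falls from 1 to 0 on $[1/2,1]$. If it does so strictly and $\chi(3/4)=1/2$, then the frame contains a Riesz basis and Theorem 3 applies. If $\chi$ falls strictly from 1 to 0 on $[1/2,8/9]$, then Theorem 2 applies. Both choices meet Willer's requirement that $a>0$ on $[3/4,7/4]$.

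Two points remain undecided. We do not know whether one set $S$ can serve all the spaces of Theorem 2. Nor does Theorem 1 exclude bases without a constant step when $a(16/9)\ge a(8/9)$.

### 2.3 Comparison with other polynomial systems

Fischer and Prestin (1997) built bases of polynomial spaces from kernels with a sharp frequency cutoff. Prestin and Schnieder (2013) built a Schauder basis of $C[-1,1]$, of optimal degree, that is orthogonal for a Jacobi weight. These systems were designed as bases and are not subfamilies of the needlet frame. Kyriazis, Petrushev, and Xu (2008) characterized $L^p(\mu)$ and the Besov spaces by the coefficients of a whole needlet frame. We know of no earlier extraction of a basis from the Jacobi frame. For the windows it covers, Theorem 3 removes Willer's restriction to even $p$ and determines the best $n_p$.

### 2.4 Application to Wicksell's problem

Suppose an operator $K$ has singular functions $P_n$ and singular values $\asymp(n+1)^{-\nu}$. Then $\|Kf\|\asymp\|f\|_{B^{-\nu}_{2,2}}$. For the windows of Theorem 2 we therefore obtain a set $S$ such that $(2^{j\nu}K\psi_{jk})_{(j,k)\in S}$ is a Riesz basis of the closure of the range of $K$.

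At white noise level $\varepsilon$, the Kullback–Leibler divergence between two expansions on $S$ is then of exact order $\varepsilon^{-2}\sum4^{-j\nu}|c_{jk}-c'_{jk}|^2$, however many levels they involve. For Wicksell's problem, $(\alpha,\beta,\nu)=(0,1,1/2)$, and $S^\flat$ has at most four progressions per level.

## 3. Properties of needlets

### 3.1 Known properties

Put $w(\theta)=(1-\cos\theta)^\alpha(1+\cos\theta)^\beta\sin\theta$. Let $\tilde f(\theta)=f(\cos\theta)w(\theta)^{1/2}$ on $(0,\pi)$, extended by zero. The map $f\mapsto\tilde f$ is an isometry from $L^2(\mu)$ into $L^2(\mathbb R)$. We use the following facts from Petrushev and Xu (2005) and Kyriazis, Petrushev, and Xu (2008, Sections 2 and 3).

**(N1)** The needlets form a Parseval frame, so their Gram matrix $G$ is an orthogonal projection on $\ell^2(\Lambda)$. Levels with $|j-j'|\ge2$ are orthogonal.

**(N2)** Consecutive points among $0,\theta_{j1},\dots,\theta_{j,2^j},\pi$ are at distance $\asymp2^{-j}$. The measure $w\,d\theta$ is doubling, and $b_\lambda\asymp\mu(J_\lambda)\asymp2^{-j}w(\theta_\lambda)$.

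**(N3)** For every $\sigma$ and $\theta\in[0,\pi]$,
$$2^{-j/2}|\tilde\psi_\lambda(\theta)|+b_\lambda^{1/2}|\psi_\lambda(\cos\theta)|\le C_\sigma(1+2^j|\theta-\theta_\lambda|)^{-\sigma}.$$

From now on $X$ is one of the sequence spaces of Theorem 2, which include $\ell^2=b^0_{2,2}$. We write $X(S)$ for the sequences supported in $S$, and $1_S$ for the coordinate projection.

Put $d(\lambda,\lambda')=1+2^j|\theta_\lambda-\theta_{\lambda'}|$. A matrix $A$ is *banded* if it vanishes for $|j-j'|$ larger than some $n$. It is *local* if, in addition, $|A_{\lambda\lambda'}|\le C_\sigma d(\lambda,\lambda')^{-\sigma}$ for all $\sigma$. A family is *uniformly local* if $n$ and the $C_\sigma$ are common to its members. By (N1) and (N3), $G$ is local. The next lemma consists of standard arguments.

**Lemma 1.**

*(a) Products of local matrices are local, and local matrices are bounded on $X$.*

*(b) If the entries of a uniformly local sequence of matrices tend uniformly to zero, then so do their norms on $X$.*

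*(c) If $A$ is local and has a bounded, banded inverse on $\ell^2$, then $A^{-1}$ is local. Its constants depend only on those of $A$ and on the norm and bandwidth of $A^{-1}$.*

*Proof.* The claim on products follows by summing over separated nodes. For some $\sigma$ depending on $X$,
$$\|A\|_{X\to X}\le C_n\sup_{\lambda,\lambda'}|A_{\lambda\lambda'}|\,d(\lambda,\lambda')^\sigma .\tag{2}$$
For $b^s_{p,r}$ this is Schur's test, since doubling bounds $b_\lambda/b_{\lambda'}$ and its inverse by a power of $d$. For $f_p$, normalize the supremum to 1. Doubling gives, on $J_\lambda$,
$$b_\lambda^{-1/2}|(Ac)_\lambda|\le C\sum_{|j'-j|\le n}\mathcal M\Big(\sum_{k'}|c_{\lambda'}|b_{\lambda'}^{-1/2}1_{J_{\lambda'}}\Big),$$
where $\mathcal M$ is the maximal operator of $\mu$. The Fefferman–Stein inequality then yields (2). This proves (a), and (b) follows from $|A_{\lambda\lambda'}|d^\sigma\le(C_{2\sigma}|A_{\lambda\lambda'}|)^{1/2}$.

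For (c), fix $\lambda,\lambda'$. Let $h$ be the diagonal matrix with entries $h_\gamma=\min(|\theta_\gamma-\theta_\lambda|,|\theta_{\lambda'}-\theta_\lambda|)$, and put $\delta A=hA-Ah$. Since $\delta(A^{-1})=-A^{-1}(\delta A)A^{-1}$, the matrix $\delta^\sigma(A^{-1})$, for an integer $\sigma$, is a finite sum of products of factors $A^{-1}$ and $\delta^iA$ whose orders $i$ add up to $\sigma$. All factors are banded, so only levels $j+O(1)$ affect the entry $(\lambda,\lambda')$. On these levels $\delta^iA$ has norm $O(2^{-ij})$. Hence $|\theta_\lambda-\theta_{\lambda'}|^\sigma|(A^{-1})_{\lambda\lambda'}|\le C2^{-\sigma j}$. ∎

Part (c) and the claim on products hold for any index set whose nodes of level $j$ are $c2^{-j}$-separated.

**(N4)** For $1<p<\infty$, we have $\|f\|_p\asymp\|(\langle f,\psi_\lambda\rangle)\|_{f_p}$.

Kyriazis, Petrushev, and Xu (2008, Proposition 4.3 and Theorem 4.5) prove (N4) for needlets with $2^{j+1}$ nodes. The matrix of scalar products between their tight frame and ours is local, so the proof of (2) transfers it to our frame.

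### 3.2 Two auxiliary results

Put $k^*=\min(k,2^j+1-k)$ and
$$g(x)=\pi^{-1/2}\int_0^1a(2t)\cos(tx)\,dt,\qquad\text{so that}\qquad \hat g(\xi)=\int g(x)e^{-ix\xi}dx=\pi^{1/2}a(2|\xi|).$$

**Lemma 2.** *There is a bounded sequence $(\kappa_j)$ such that, as $k^*\to\infty$ and uniformly in $j$,*
$$2^j\theta_{jk}=\pi k+\kappa_j-\rho\,\theta_{jk}+o(1),\qquad 2^{-j/2}\tilde\psi_{jk}(\theta_{jk}+2^{-j}x)\to g(x).$$
*The second convergence holds locally uniformly and in $L^2(\mathbb R)$. Moreover $|2^j\theta_{jk}-\pi k|\le C$ on all of $\Lambda$.*

**Lemma 3.** *Let $\Pi$ be a real matrix on $\mathbb N$ with $\Pi^2=\Pi$ and $|\Pi_{xy}|\le Ce^{-c|x-y|}$. There is $S_1\subset\mathbb N$ such that $\ell^u=\ell^u(S_1)\oplus\ker\Pi$ for every $1\le u<\infty$, the kernel being taken in $\ell^u$.*

Both lemmas are proved in Section 5.

## 4. Proof of the main results

### 4.1 Scheme of the proof

We first treat a model on the line. We then transfer its positive properties to needlets, and obtain the negative statements by passing to a limit in the opposite direction.

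Both steps use the following observation. Let a Parseval frame have Gram matrix $G$, and partition its index set into $S$ and $T$. The subfamily indexed by $S$ is a Riesz basis with lower bound $c$ if and only if
$$1_SG1_S\ge c\,1_S\qquad\text{and}\qquad1_T(I-G)1_T\ge c\,1_T.\tag{3}$$
Indeed, the first inequality is the lower Riesz bound. The second says that $\|1_TG\|^2\le1-c$, which is the lower frame bound for the subfamily.

The symmetric part of $(1_S-1_T)(G-1_T)$ is the sum of the two left-hand sides in (3). Hence (3) implies that the self-adjoint matrix $G-1_T$ is invertible, with $\|(G-1_T)^{-1}\|\le1/c$.

### 4.2 The model on the line

Given real numbers $(\tau_j)_{j\in\mathbb Z}$, set
$$g_{jk}(x)=2^{j/2}g(2^jx-\pi k-\tau_j),\qquad(j,k)\in\mathbb Z^2 .$$
The sampling theorem gives $\sum_k|\langle f,g_{jk}\rangle|^2=(2\pi)^{-1}\int a(2^{1-j}|\xi|)^2|\hat f|^2$. So this family is a Parseval frame of $L^2(\mathbb R)$. Its Gram matrix $G^0$ is local for the nodes $2^{-j}(\pi k+\tau_j)$, uniformly in $\tau$.

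Given integers $r_j$, let $S^0=\{(j,k):k\equiv r_j \bmod 3\}$, with complement $T^0$. Put
$$M^0=G^0-1_{T^0},\qquad\sigma_j=\tau_j+\pi r_j,\qquad z_j=e^{2i\sigma_j/3}.$$
The following condition keeps the retained nodes of neighbouring levels apart:
$$\operatorname{Re}\,(z_{j+1}z_j^{-2})\le0\quad\text{for all }j.\tag{4}$$

**Lemma 4.** *Assume $a>0$ on $[2/3,4/3]$.*

*(i) If $a(16/9)<a(8/9)$ and (4) holds, then $(g_\lambda)_{\lambda\in S^0}$ is a Riesz basis, with bounds depending only on $a$.*

*(ii) If $a=0$ on $[16/9,2]$ and (4) holds, then $(M^0)^{-1}$ is local, with constants depending only on $a$.*

*(iii) If $a(16/9)\ge a(8/9)$, then $(g_\lambda)_{\lambda\in S^0}$ is not a Riesz basis, whatever the $\tau_j$ and $r_j$.*

*Proof.* Put $\Phi(\omega)=\hat f(\omega/3)$ and $A(t)=a(2|t|/3)$. Then $A$ vanishes unless $3/4<|t|<3$, and $A>0$ on $[1,2]$. Up to an absolute constant,
$$\langle f,g_{j,r_j+3l}\rangle=2^{-j/2}\int\Phi(\omega)A(2^{-j}\omega)\,e^{i2^{-j}\omega(\sigma_j/3+\pi l)}d\omega .$$
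The set $\Delta_j=\{2^j\le|\omega|<2^{j+1}\}$ is, up to a null set, a fundamental domain modulo $2^{j+1}$. The exponentials above, for $l\in\mathbb Z$, form an orthogonal basis of $L^2(\Delta_j)$. Up to unitary maps and a constant, the analysis operator of the subfamily is therefore the operator $W$ on $L^2(\mathbb R)$ given by
$$W\Phi(\omega)=\sum_{l\in\mathbb Z}A(2^{-j}\omega+2l)\,z_j^l\,\Phi(\omega+2^{j+1}l),\qquad\omega\in\Delta_j .$$
The subfamily is a Riesz basis exactly when $W$ is invertible.

Fix $j\in\mathbb Z$ and $t_0\in(3/2,2)$. Put $j_n=j+2n$ and $t_{n+1}=1+t_n/4$, so that $t_n\downarrow4/3$. Consider the chain of frequencies
$$\omega_n=2^{j_n}t_n\in\Delta_{j_n},\qquad\omega_n'=2^{j_n}(t_n-4)\in\Delta_{j_n+1},\qquad n\ge0 .$$
These chains and their negatives partition almost all of $\mathbb R$, and $d\omega_n=d\omega'_n=2^jdt_0$. With $x_n=\Phi(\omega_n)$ and $y_n=\Phi(\omega'_n)$, the support of $A$ gives
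$$\begin{aligned}
W\Phi(\omega_n)&=A(t_n)x_n+A(4-t_n)z_{j_n}^{-2}y_n,\\
W\Phi(\omega_n')&=A(t_n/2)z_{j_n+1}x_n+A(2-t_n/2)y_n+A(2+t_n/2)z_{j_n+1}^2x_{n+1}.
\end{aligned}\tag{5}$$
On the negative chains the coefficients are conjugated. Thus $W$ is the direct integral of the operators (5), which are norm continuous in $t_0$.

Since $A(2-t_n/2)$ is bounded below, we can eliminate $y_n$. The operator (5) is invertible if and only if
$$(x_n)\mapsto(d_nx_n-e_nx_{n+1})\tag{6}$$
is invertible on $\ell^2(\mathbb N)$, with comparable bounds, where
$$d_n=A(t_n)A(2-t_n/2)-A(4-t_n)A(t_n/2)z_{j_n+1}z_{j_n}^{-2},\qquad|e_n|=A(4-t_n)A(2+t_n/2).$$
Uniformly over the chains, $|d_n|\to a(8/9)^2$ and $|e_n|\to a(16/9)^2$.

(i) By (4), $|d_n|\ge A(t_n)A(2-t_n/2)\ge c$. Beyond a fixed index, $|e_n/d_n|$ is at most a constant smaller than 1. So a Neumann series inverts (6), uniformly over the chains.

(ii) Now the last term of (5) vanishes, and $W$ consists of $2\times2$ blocks linking adjacent sets $\Delta_j$. The same is true of $(WW^*)^{-1}$. Hence the inverse $H$ of $1_{S^0}G^01_{S^0}$ on $\ell^2(S^0)$, extended by zero, is banded. The basis property gives $G^0HG^0=G^0$. Therefore $M^0HG^0=G^0$ and $M^0G^0H=1_{S^0}$, so that
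$$(M^0)^{-1}=HG^0+G^0H-I .$$
This matrix is banded, and Lemma 1(c) applies.

(iii) Suppose $a(16/9)>a(8/9)$, and take $n_0$ large. The first $n_0$ homogeneous equations of (6) have a nonzero solution $(x_0,\dots,x_{n_0})$. The recursion $x_{n+1}=d_nx_n/e_n$ extends it to a geometrically decaying element of the kernel.

If $a(16/9)=a(8/9)$, take $|x_n|=1$ on a long and distant interval and $x_n=0$ elsewhere. Choose the phases so that $d_nx_n$ and $e_nx_{n+1}$ have the same argument inside the interval. This shows that (6) is not bounded below. In both cases, continuity in $t_0$ shows that $W$ is not bounded below. ∎

### 4.3 Existence of the bases

We prove Theorem 2 together with the sufficiency in Theorem 1, for which $X=\ell^2$. The goal is to find $S$ with
$$X=X(S)\oplus\mathcal N,\qquad\text{where }\mathcal N=\{c\in X:Gc=0\}.\tag{7}$$
This is enough. Indeed, (7) makes $G$ an isomorphism from $X(S)$ onto the closed space $GX$. The coefficient sequence of $\sum c_\lambda\psi_\lambda$ is $Gc$, so the norm equivalence follows, using (N4) in the case of $L^p(\mu)$. The coefficient sequence of every polynomial lies in $GX$, which gives completeness. Finally, the unit vectors form an unconditional basis of $X(S)$.

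**Step 1: the pattern.** Cut $[0,\pi)$ into $\lceil4\rho\rceil$ equal half-open intervals, and consider one of them. For $\theta$ in it and $j\ge0$, put $\tau_j=\kappa_j-\rho\theta$. Then
$$z_{j+1}z_j^{-2}=\exp\Big(\tfrac{2i}3\big[\kappa_{j+1}-2\kappa_j+\rho\theta+\pi(r_{j+1}-2r_j)\big]\Big).$$
Start from $r_0=0$. Choose $r_1,r_2,\dots$ successively so that, at the left endpoint, this number has argument within $\pi/3$ of $\pi$. Across the interval its argument moves by at most $\pi/6$, so (4) holds throughout for $j\ge0$. For $j<0$, take $r_j=0$ and choose $\tau_j$ so that $z_{j+1}z_j^{-2}=-1$.

Let $S^\flat$ consist of the $(j,k)\in\Lambda$ with $k\equiv r_j\bmod3$, where $r_j$ is the residue attached to the interval containing $\theta_{jk}$. Put $M=G-1_{\Lambda\setminus S^\flat}$.

**Step 2: an approximate inverse.** Cut each interval into $m$ equal parts, with $m$ large. Let $\Lambda_i$ be the set of indices whose nodes lie in the $i$-th part. Let $M^0_i$ be the model matrix of Step 1, with $\theta$ the left endpoint of that part.

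Under the assumptions of Theorem 2, put $B_i^0=(M_i^0)^{-1}$. Under those of Theorem 1, the spectra of the $M_i^0$ lie in a fixed set $\{c\le|x|\le1\}$. In that case we put $B_i^0=v(M_i^0)$, where $v$ is a fixed real polynomial with $|xv(x)-1|\le1/4$ on this set. In both cases the $B^0_i$ are uniformly local and commute with $M^0_i$.

Regard $\Lambda_i$ as a subset of $\mathbb Z^2$. By Lemma 2, the true and the model nodes of level $j$ differ by $O(2^{-j})$. Let $B$ be the block diagonal matrix on $\Lambda$ whose block on $\Lambda_i$ is the restriction of $B_i^0$. It is local, uniformly in $m$.

Let $\Gamma$ be the finite set of endpoints of the parts, and put
$$\Omega=\{\lambda:\operatorname{dist}(\theta_\lambda,\Gamma)\ge m2^{-j}\},\qquad R=\Lambda\setminus\Omega .$$
We claim that, for large $m$,
$$\|1_\Omega(BM-I)1_\Omega\|_{X\to X}\le\tfrac12,\qquad\|1_\Omega(MB-I)1_\Omega\|_{X\to X}\le\tfrac12 .\tag{8}$$

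Let $D$ be the block diagonal matrix whose block on $\Omega\cap\Lambda_i$ is the restriction of $B_i^0M_i^0-I$. Either $D=0$, or $X=\ell^2$ and $\|D\|\le1/4$. The two matrices in (8) and $D$ are uniformly local. By Lemma 1(b), it suffices to show that the entries of the former differ from those of $D$ by $o(1)$, uniformly, as $m\to\infty$.

Fix a large $L$, and let $\lambda\in\Omega\cap\Lambda_i$. Note that $2^j\ge m/\pi$. Consider the indices, of $\Lambda$ or of the $i$-th model, that lie within $L$ levels of $\lambda$ and whose nodes lie within $L2^{-j}$ of $\theta_\lambda$. For large $m$ they all belong to $\Lambda_i$, and their values of $k^*$ tend uniformly to infinity.

Lemma 2 gives $\|\tilde\psi_\gamma-g_\gamma\|_2=o(1)$ for these indices $\gamma$. On them, $B$ coincides with $B_i^0$, and the entries of $M-M_i^0$ are $o(1)$. By locality, the other indices contribute $O(1/L)$ to any entry in row $\lambda$ of the products. Letting $m\to\infty$ and then $L\to\infty$ proves (8). We now fix $m$.

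**Step 3: reduction to $R$.** Let $S_0=\Omega\cap S^\flat$ and $T_0=\Omega\setminus S^\flat$. We have $M1_{S_0}=G1_{S_0}$ and $1_{T_0}M=1_{T_0}(G-I)$. By (8), the operators
$$U=1_{S_0}BG1_{S_0},\qquad V=1_{T_0}(G-I)B1_{T_0}$$
are within $1/2$ of the identity on $X(S_0)$ and $X(T_0)$ respectively. Define
$$H_1=U^{-1}1_{S_0}BG,\qquad H_2=I-(G-I)BV^{-1}1_{T_0},\qquad\Pi=1_RH_2\,G(I-H_1).$$

The operator $H_1$ maps into $X(S_0)$, is the identity there, and vanishes on $\mathcal N$. So the sum $Z=X(S_0)\oplus\mathcal N$ is direct. It also follows that $G(I-H_1)$ vanishes on $Z$ and changes every vector by an element of $Z$.

The operator $H_2$ changes every vector by an element of $\mathcal N$, and $1_{T_0}H_2=0$. So $1_RH_2$ also changes every vector by an element of $Z$. Consequently
$$\Pi X\subset X(R),\qquad(I-\Pi)X\subset Z,\qquad\ker\Pi=Z,\qquad\Pi^2=\Pi .\tag{9}$$

**Step 4: selection inside $R$.** By (N2), $R$ has boundedly many elements per level. Enumerate it by increasing level, and normalize its unit vectors in $X$. This identifies $X(R)$, up to equivalence of norms, with a space $\ell^u(\mathbb N)$.

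For $b^s_{p,r}$ this is immediate, with $u=r$. For $f_p$, each $J_\lambda$ with $\lambda\in R$ contains an interval $J'_\lambda$ of comparable measure on which $\operatorname{dist}(\theta,\Gamma)\asymp2^{-j}$. The Fefferman–Stein inequality lets us replace $J_\lambda$ by $J'_\lambda$ in the norm. The $J'_\lambda$ have bounded overlap, so the identification holds with $u=p$.

Truncating the Neumann series of $U^{-1}$ and $V^{-1}$ approximates $\Pi$, to within $C2^{-n}$ in norm, by matrices of bandwidth $O(n)$. The matrix of $\Pi$ on $X(R)\cong\ell^u(\mathbb N)$ therefore decays exponentially. Lemma 3 gives $S_1\subset R$ with $X(R)=X(S_1)\oplus(Z\cap X(R))$. By (9), $X=X(S_1)\oplus Z$. This is (7) for $S=S_0\cup S_1$, which differs from $S^\flat$ only inside $R$. ∎

### 4.4 Necessity in Theorem 1

Let $S$ have step $q$ and index a Riesz basis. It has at most $2^{j+1}/q+O(j)$ elements of level at most $j$. Needlets of higher level are orthogonal to all polynomials of degree at most $2^{j-1}$. Completeness therefore forces $q\le4$.

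We next take a limit of translates and dilates, in the manner of Beurling. For each $n$, choose $\theta^*\in(0,\pi)$ at distance at least $c/n$ from $0$, from $\pi$, and from the $O(n)$ nodes at which the pattern breaks on levels $n$ to $3n$. For $|j|\le n$, let $k_j$ index a node of level $2n+j$ nearest to $\theta^*$.

Along a subsequence, for every $j$, the bounded numbers $2^{2n+j}(\theta_{2n+j,k_j}-\theta^*)$ converge to some $\tau_j$. We may also assume that the retained indices near $k_j$ are eventually those with $k-k_j\equiv r_j\bmod q$, for a fixed $r_j$. By Lemma 2,
$$2^{-n}\tilde\psi_{2n+j,\,k_j+k}(\theta^*+4^{-n}\,\cdot\,)\to g_{jk}\quad\text{in }L^2(\mathbb R).$$
The inequalities (3) can be tested on finitely supported vectors, so they pass to the limit. Hence $\{g_{jk}:k\equiv r_j\bmod q\}$ is a Riesz basis.

On level 0, the matrix $G^0$ is Toeplitz with symbol $a(2|\xi|/\pi)^2$ for $|\xi|\le\pi$. This symbol vanishes at $0$ and $\pm\pi$, and equals 1 at $\pm\pi/2$. If $q\le2$, long truncations of the sequence $1+(-1)^{k-r_0}$ violate the first inequality in (3). If $q=4$, long truncations of $\sin(\pi(k-r_0)/2)$ violate the second. Thus $q=3$, and Lemma 4(iii) gives $a(16/9)<a(8/9)$. ∎

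### 4.5 The optimal separation

We prove Theorem 3. Level 0 is trivial, so let $N=2^j\ge2$. We drop the index $j$ and put $x_k=N\theta_k$.

**The case $p=2$.** We show that $\|\sum c_k\psi_k\|_2\ge c\|(c_k)\|_{\ell^2}$ for coefficients supported in a 3-separated set $I$. Let $Q=\sum_{n<N}Q_nP_n$ satisfy $\sqrt{b_k}\,Q(\eta_k)=c_k$ for all $k$. By Gaussian quadrature,
$$\sum Q_n^2=\sum c_k^2,\qquad\sum c_k\psi_k=\sum a(2n/N)Q_nP_n .$$
If the last sum vanishes, then $\deg Q\le N/4$. Since $Q$ has at least $N-\lceil N/3\rceil>N/4$ zeros, it is zero. So the bound holds on each fixed level.

If the bound is not uniform, there are unit vectors $(c_k)$, on levels tending to infinity, with $\sum a(2n/N)^2Q_n^2\to0$. Let $Q^-$ be the part of $Q$ of degree at most $N/4$. The $\tilde P_n$ are uniformly bounded (Szegő (1975, Theorem 7.32.2)), so (N2) gives
$$|c_k-\sqrt{b_k}\,Q^-(\eta_k)|\le CN^{-1/2}\sum_{N/4<n<N}|Q_n|\to0 .\tag{10}$$
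Indeed, the terms within $\delta N$ of the ends of the sum contribute $O(\sqrt\delta)$, and $a(2n/N)$ is bounded below for the others.

The functions $F_N(z)=\sqrt{b_1}\,Q^-(\cos(z/N))$ are even and of exponential type at most $1/4$. We have $b_1\asymp N^{-2\alpha-2}$. By the same theorem of Szegő, $|Q^-|\le CN^{\alpha+1}$ on $[0,1]$ and $|Q^-|\le CN^{\beta+1}$ on $[-1,0]$. Therefore
$$|F_N(z)|\le C(1+|z|)^{|\alpha-\beta|}e^{|\operatorname{Im}z|/4},$$
first for real $z$, and then for all $z$ by the Phragmén–Lindelöf principle.

Pass to a subsequence along which $F_N$ converges locally uniformly to some $F$, and along which $x_k$ and $1_I(k)$ converge for each $k$. For fixed $k$ we have $b_k\asymp b_1$. By (10), (N2) and Lemma 2, $F$ has at least $4t/(3\pi)-C$ zeros in $[-t,t]$. If $F\ne0$, Jensen's formula gives $4t/(3\pi)\le t/(2\pi)+O(\log t)$, which is false for large $t$. So $F=0$, and (10) shows that $c_k\to0$ for each fixed $k$.

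The same holds at the other endpoint. After an $o(1)$ change in $\ell^2$, we may thus assume that $k^*\to\infty$ uniformly on $I$. By Lemmas 1(b) and 2, it follows that $\|\sum c_kg(\cdot-x_k)\|_2\to0$. Moreover the $x_k$, $k\in I$, are eventually $2.9\pi$-separated.

Ingham (1936) proved that $\gamma$-separated frequencies satisfy $\int_J|\sum c_ke^{-ix_k\xi}|^2d\xi\ge c\sum|c_k|^2$ on any interval $J$ longer than $2\pi/\gamma$, with $c$ depending only on $\gamma$ and $|J|$. Taking $J=[0.26,0.96]$, where $\hat g$ is bounded below, gives a contradiction.

**General $p$.** The Gram matrices of the families $(\psi_k)_{k\in I}$ are uniformly invertible, so their inverses are uniformly local by Lemma 1(c). For $f=\sum_{k\in I}c_k\psi_k$, estimate (2) gives
$$\sum|c_k|^pb_k^{1-p/2}\le C\sum|\langle f,\psi_k\rangle|^pb_k^{1-p/2}\le C\int|f|^p\sum_kb_k^{1/2}|\psi_k|\,d\mu\le C\|f\|_p^p .$$
Here we used Hölder's inequality and (N3). Since (N3) also gives $\|\psi_k\|_p^p\le Cb_k^{1-p/2}$, inequality (1) follows.

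**Separation 2.** As $\hat g$ vanishes on $\mathbb Z$, Poisson's formula gives $\sum_{l\in\mathbb Z}g(x-2\pi l)=0$. Hence $\|\sum_{l=1}^ng(\cdot-2\pi l)\|_{L^p(\mathbb R)}$ is bounded in $n$. Take $I=\{N/2+2l:1\le l\le n\}$ and $c_k=1$, and let $N\to\infty$. By Lemma 2 and (N3), the constant in (1) is at most $C/n$. Since $n$ is arbitrary, (1) fails. ∎

## 5. Appendix

**Proof of Lemma 2.** Put $N=2^j$ and $\varphi=(\alpha+1/2)\pi/2$. The $\tilde P_n$ are uniformly bounded, and Darboux's formula (Szegő (1975, Theorem 8.21.13)) reads
$$\tilde P_n(\theta)=\sqrt{2/\pi}\,\cos((n+\rho)\theta-\varphi)+O\big((n\sin\theta)^{-1}\big),\qquad1/n\le\theta\le\pi-1/n .$$
By (N2), $N\sin\theta_{jk}\asymp k^*$. So $(N+\rho)\theta_{jk}$ lies within $O(1/k^*)$ of the lattice $\varphi+\pi/2+\pi\mathbb Z$. Conversely, near each lattice point far from the two ends there is a zero, by a change of sign, and only one, by (N2).

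Thus, for $k^*$ above a fixed threshold, consecutive zeros correspond to consecutive lattice points. This defines $\kappa_j$, and we set $\kappa_j=0$ on the finitely many levels with no such $k$. Applying (N2) below the threshold shows that $\kappa_j$ and $N\theta_{jk}-\pi k$ are bounded.

Since $b_{jk}^{-1}=\sum_{n<N}P_n(\eta_{jk})^2$, we have
$$\tilde\psi_{jk}(\theta)=\Big(\sum_{n<N}\tilde P_n(\theta_{jk})^2\Big)^{-1/2}\sum_na(2n/N)\tilde P_n(\theta_{jk})\tilde P_n(\theta).$$
Take $\theta=\theta_{jk}+x/N$ with $x$ bounded. The terms with $n\le N/\sqrt{k^*}$ contribute $o(N)$ to either sum. For the others,
$$\pi\tilde P_n(\theta_{jk})\tilde P_n(\theta)=\cos(nx/N)+\cos\big((n+\rho)(\theta+\theta_{jk})-2\varphi\big)+o(1).$$
By summation by parts, the second cosine contributes $O(1/\sin\theta_{jk})=o(N)$. The first sum is therefore $N/\pi+o(N)$, and the second is $(N/\pi)\int_0^1a(2t)\cos(tx)\,dt+o(N)$. This gives locally uniform convergence, and (N3) gives convergence in $L^2$. ∎

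**Proof of Lemma 3.** We use the conditioning of determinantal measures (Lyons (2003); see also Bufetov, Qiu, and Shamov (2021)). The slowly varying test function comes from the rigidity arguments of Ghosh (2015) and Ghosh and Peres (2017). The computations needed are given in full. We also use a theorem of Jaffard (1990): if a matrix with exponential off-diagonal decay is invertible on $\ell^2$, then its inverse decays exponentially, possibly at a smaller rate.

*Reduction.* We have $(\Pi+\Pi^*-I)^2=I+(\Pi-\Pi^*)^*(\Pi-\Pi^*)\ge I$. The matrix $P=\Pi^*(\Pi+\Pi^*-I)^{-1}$ is the orthogonal projection with the same kernel as $\Pi$, and it decays exponentially. The identities $P\Pi=P$ and $\Pi P=\Pi$ show that the two kernels agree in every $\ell^u$.

It suffices to find $T\subset\mathbb N$ such that $P-1_T$ is invertible on $\ell^2$, and hence on $\ell^u$. Indeed, with $S_1=\mathbb N\setminus T$, we have $P-1_T=1_{S_1}-(I-P)$. Surjectivity then gives $\ell^u=\ell^u(S_1)+\ker P$, and injectivity shows that the sum is direct.

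*Random elimination.* Single out an index $x$, and write $P=\begin{pmatrix}t&v^*\\v&P'\end{pmatrix}$. Then $\|v\|^2=t(1-t)$, $P'v=(1-t)v$, and $P'^2+vv^*=P'$. With probability $t$, leave $x$ out of $T$ and replace $P$ by $P'-vv^*/t$. With probability $1-t$, put $x$ in $T$ and replace $P$ by $P'+vv^*/(1-t)$. Either matrix is an orthogonal projection.

Repeat this for all the points of a finite set $F$. The process is Gaussian elimination in $M_T=P_{FF}-1_T$, and the probability of each choice is the modulus of its pivot. A zero pivot forces $v=0$, and hence a zero determinant. So $T\subset F$ has probability $|\det M_T|$, and these numbers add up to 1. Whenever $M_T$ is invertible, the outcome is the Schur complement
$$P^{(T)}=P_{F^cF^c}-P_{F^cF}M_T^{-1}P_{FF^c},$$
which is therefore an orthogonal projection.

Let $D=\det M_T$, and let $D_x$, $D_{xy}$ be the principal minors with the indicated indices removed. Applying the above to the smaller sets gives $\sum_T|D_x|=2$ and $\sum_T|D_{xy}|=4$. For $x\ne y$, the Desnanot–Jacobi identity shows that the $(x,y)$ cofactor has square $D_xD_y-DD_{xy}$. By the Cauchy–Schwarz inequality, $\mathbb E|(M_T^{-1})_{xy}|\le4$ for all $x,y$. Hence
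$$\mathbb E\|M_T^{-1}\|\le4|F|^2.\tag{11}$$

*Decoupling.* Let $F$ be an interval. Let $h$ equal 0 to its left, equal 1 to its right, and be affine in between. By exponential decay,
$$\mathcal E(P):=\sum_{y<y'}(h_y-h_{y'})^2P_{yy'}^2\le C/|F| .$$
When $x$ is eliminated and $v\neq0$, the new matrix has mean $P'$, and its entry $(y,y')$ has variance $v_y^2v_{y'}^2/\|v\|^2$. So the new expected value of $\mathcal E$ is
$$\mathcal E(P')+\min_{s\in\mathbb R}\sum_y(h_y-s)^2v_y^2\ \le\ \mathcal E(P')+\sum_y(h_y-h_x)^2v_y^2=\mathcal E(P).$$
This also holds when $v=0$. At the end, $\mathcal E(P^{(T)})$ is the squared Hilbert–Schmidt norm of the block of $P^{(T)}$ that links the two sides of $F$. By (11) and Markov's inequality, there is $T\subset F$ for which this block has norm at most $C|F|^{-1/2}$ and $\|M_T^{-1}\|\le12|F|^2$.

*Gluing.* Cut $\mathbb N$ into consecutive intervals $E_0,F_1,E_1,F_2,\dots$ with $|E_i|=L$ and $|F_i|=L^5$. Choose $T_i\subset F_i$ as above, each for the original $P$, and set $F_0=T_0=\emptyset$. Obtain $\check P$ from $P$ by deleting the entries between intervals that are neither equal nor adjacent. Then $\|P-\check P\|\le Ce^{-cL}$.

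Eliminate $\bigcup F_i$ in $\check P-1_{\cup T_i}$. The Schur complement $\Sigma$ is block tridiagonal with respect to the $E_i$, and its off-diagonal blocks have norm $O(L^{-5/2})$.

For large $L$, the matrix $P-1_{T_i\cup T_{i+1}}$ restricted to $F_i\cup F_{i+1}$ is invertible. The $i$-th diagonal block of $\Sigma$ differs by $O(L^{20}e^{-cL})$ from the $E_i$ block of the resulting projection $P^{(T_i\cup T_{i+1})}$. Apply (11) to this projection. It gives $T_i'\subset E_i$ such that its $E_i$ block, minus $1_{T_i'}$, has an inverse of norm at most $4L^2$.

Since $L^2\cdot L^{-5/2}\to0$, the matrix $\Sigma-1_{\cup T'_i}$ has an inverse of norm at most $8L^2$ for large $L$. Put $T=\bigcup(T_i\cup T'_i)$. By the block inversion formula, $\|(\check P-1_T)^{-1}\|$ is bounded by a fixed power of $L$. As $P-\check P$ is exponentially small, $P-1_T$ is invertible for large $L$. ∎
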